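# Limits of Perfect Clustering by Recursive Binary Splitting Using Max-MMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CURBS algorithms of Chakrabarty, Chakraborty and De (2025) cluster data by greedily maximizing a weighted Maximum Mean Discrepancy (MMD). The oracle version of their first algorithm was stated to be perfect in large samples for every number $K$ of populations. We show that this holds for $K\le3$ and fails for every $K\ge4$. With four populations, the worst case is exactly five clusters. With five, a suitable fixed mixture produces more than any prescribed number of clusters in all large samples. With enough populations, the Rand index can be arbitrarily small. These examples exist for every fixed bounded continuous characteristic kernel on an infinite separable metric space. For fixed $K\ge4$, we prove that $n$ observations produce $O(\sqrt n\log^{K-4}n)$ clusters, and that no exponent below $1/2$ works for all $K$. Indeed, for the Gaussian kernel and populations depending on $n$, eight populations can give order $\sqrt n$ clusters under an error-free stopping rule, and $2q+6$ populations ($q\ge2$) can give order $n^{1/2-3/(4q)}$ under the original rule. One reassignment step after each split restores perfect oracle clustering in large samples.

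## 1 Introduction

Divisive clustering partitions a dataset by splitting it repeatedly into two parts. Since the best split is expensive to find, a classical strategy starts with an outlying observation and moves others to it one at a time (Macnaughton-Smith et al., 1964). Chakrabarty, Chakraborty and De (2025), hereafter CCD, developed such a method for functional data using the MMD (Gretton et al., 2006). Their weighted MMD is the between-group sum of squares of kernel 2-means (see Jegelka et al., 2009).

CCD justify the method through an oracle analysis, which removes all variation within populations. Their Theorem 2 states that the oracle algorithm CURBS-I\* recovers any $K$ populations exactly in large samples, provided that the proportions stay bounded away from zero. Their Theorem 3 states that CURBS-II\*, which is given the number of clusters, has the Perfect and Order Preserving (POP) property of Sarkar and Ghosh (2020).

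Other work on the limits of clustering procedures concerns different questions. Fisher and Van Ness (1971) and Ackerman et al. (2012) study the response to duplicated or weighted points. Cohen-Addad et al. (2017) give worst-case objective values for hierarchical heuristics. Zhang et al. (2026a) show that bisecting criteria can cut through clusters of irregular shape, while Zhang et al. (2026b) prove that greedy kernel assignment is optimal when the cluster representatives are held fixed. We know of no earlier counterexample to the oracle theorems of CCD, and of no bound on how badly they can fail.

The oracle populations are single points, so their shapes play no role. The difficulty is that the greedy path can abandon a partly transferred population for another one lying farther out in a similar direction. If the path is cut before it returns, identical points are separated. One side of the cut may still contain all $K$ populations, so the mistake can be repeated.

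The main contributions are the following.

1. CURBS-I\* is perfect in large samples for $K\le3$, and for any $K$ if the squared MMD satisfies the triangle inequality on the populations. For $K=4$ it returns at most five clusters (Theorem 1).
2. Five clusters are attained for $K=4$, and no bound depending only on $K$ exists for $K\ge5$. Theorems 2 and 3 of CCD fail for every $K\ge4$ (Theorem 2).
3. When $K$ is unrestricted, the oracle Rand index has no positive lower bound (Theorem 3).
4. The supremum over $K$ of the worst-case growth exponent of the number of clusters is exactly $1/2$ (Theorem 4).
5. A single nearest-mean reassignment repairs CURBS-I\* (Theorem 5).

Section 2 describes the algorithms geometrically, and Section 3 states the results. Section 4 gives a counterexample that can be checked by hand. Section 5 contains concluding remarks.

## 2 Prologue: The geometry of the oracle algorithms

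Let $k$ be a fixed bounded continuous characteristic kernel on an infinite separable metric space. Write $\mu(P)$ for the mean embedding of $P$ in its Hilbert space, so that the squared MMD is $d(P,Q)=\|\mu(P)-\mu(Q)\|^2$.

The data consist of $n_j$ observations from population $j$, with $n=\sum_jn_j$ and distinct empirical distributions $\widehat P_j$. The oracle represents a subset by the mixture of the $\widehat P_j$ with that subset's proportions. Equivalently, it replaces each observation of population $j$ by the vector $\mu_j=\mu(\widehat P_j)$. For sets with mean vectors $c_1,c_2$, its criterion is
$$d_w^*(C_1,C_2)=\frac{|C_1||C_2|}{|C_1|+|C_2|}\|c_1-c_2\|^2 .$$

Call a set *pure* if it meets only one population, and *mixed* otherwise. Let $\mathcal E$ have size $N$ and mean $c$, and put $v_j=\mu_j-c$. If $C_1\subset\mathcal E$ has $r$ members whose centred vectors sum to $S_r$, then
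$$D_r:=d_w^*(C_1,\mathcal E\setminus C_1)=\frac{N\|S_r\|^2}{r(N-r)}.\tag{1}$$
The algorithms of CCD therefore take the following form.

**Algorithm BS\*.** Start with $S_0=0$. At each step, transfer to $C_1$ a remaining observation maximizing $\|S_r+v_j\|$. Return the partition $(C_1,C_2)$ at a maximizer $N_{\max}$ of $D_r$, $1\le r<N$.

**Algorithm SCC\*.** Accept a pure set as a single cluster. For a mixed set, let $N_{\min}\ne N_{\max}$ minimize $D_r$, and put
$$V^*=\frac{\max_r D_r}{\min_r D_r},\qquad \rho=\max\left\{\frac{N_{\min}}{N_{\max}},\frac{N-N_{\min}}{N-N_{\max}}\right\}^2>1 .$$
Reject if $|V^*-\rho|\le|V^*-1|$. Here $\rho$ is the ratio $R^*/H^*$ of CCD. In particular, SCC\* rejects whenever $V^*\ge\rho$.

**Algorithm CURBS-I\*.** Apply BS\* recursively to every set that SCC\* rejects.

**Algorithm CURBS-II\*.** Given $J\ge2$, apply BS\* once. For $i=2,\dots,J-1$, split each of the $i$ current clusters by BS\* and merge the $i-1$ pairs that are closest in $d_w^*$.

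We also consider the *exact version* of CURBS-I\*, which splits precisely the mixed sets. Every output of CURBS-I\* is a coarsening of an output of the exact version. All our results hold however ties are broken.

An output is *perfect* if its clusters are the populations. The POP property requires a perfect output for $J=K$, undivided populations for $J<K$, and pure clusters for $J>K$.

## 3 Oracle analysis of the clustering algorithms

### 3.1 When perfect clustering holds

**Theorem 1.**

(a) *Suppose that $K\le3$, or that*
$$d(\widehat P_i,\widehat P_l)\le d(\widehat P_i,\widehat P_j)+d(\widehat P_j,\widehat P_l)\quad\text{for all }i,j,l.\tag{2}$$
*Then BS\* never divides a population when applied to a mixed set. CURBS-I\* is perfect if, in addition, $\min_jn_j\ge n^{2/3}$.*

(b) *If $K=4$, then CURBS-I\* and its exact version return at most five clusters.*

Condition (2) says that no three embeddings form an obtuse angle. The large-sample conclusion for $K\le3$ is due to CCD. We include a short proof with an explicit sample size condition.

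### 3.2 Failure for fixed mixtures

A *fixed mixture* consists of distinct distributions $P_j$ and proportions $p_j>0$, none depending on $n$. We draw independent samples with $n_j/n\to p_j$, so the hypothesis of Theorem 2 of CCD holds. The word *eventually* means almost surely for all large $n$.

**Theorem 2.** *The following hold for every kernel as in Section 2.*

(a) *There is a fixed mixture with proportions $(1,3,3,12)/19$ for which BS\* divides the second population into asymptotically equal parts, and CURBS-I\* eventually returns five clusters.*

(b) *For every $K\ge5$ and $L\ge2$, there is a fixed mixture of $K$ populations for which CURBS-I\* eventually returns more than $L$ clusters. For each $2\le J\le L$, CURBS-II\* eventually puts $K-1$ entire populations and a proper part of the remaining one into a single cluster.*

Part (a) violates the POP property at $J=2$. With $L>K$, part (b) violates all three of its requirements.

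One might hope that the output is at least nearly perfect. CCD measure this by the Rand index, the fraction of pairs on which the output and the true partition agree (Rand, 1971).

**Theorem 3.** *For every kernel as in Section 2 and every $\eta>0$, there is a fixed mixture, with $K$ depending on $\eta$, for which the Rand index of CURBS-I\* is eventually less than $\eta$.*

### 3.3 The largest possible number of clusters

We now fix $K$ and allow the populations and their proportions to depend on $n$.

**Theorem 4.**

(a) *For $K\ge4$, CURBS-I\* and its exact version return at most $C_K\sqrt n\,(1+\log n)^{K-4}$ clusters, where $C_K$ depends only on $K$.*

(b) *There is $c>0$ such that, for every large $n$, the exact version returns at least $c\sqrt n$ clusters on some dataset of at most $n$ observations from eight populations.*

(c) *For each integer $q\ge2$ there is $c_q>0$ such that, for every large $n$, CURBS-I\* returns at least $c_q\,n^{1/2-3/(4q)}$ clusters on some dataset of at most $n$ observations from $2q+6$ populations.*

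*In (b) and (c), the kernel is Gaussian with any fixed bandwidth, and the populations are point masses in a four-dimensional subspace of $L^2[0,1]$.*

For point masses, the oracle and sample criteria coincide. Thus (c) also applies to the sample algorithm CURBS-I, on data containing only $2q+6$ distinct curves.

In the construction, the path transfers all but a few members of one population and leaves those few until the end. The remaining populations keep $D_r$ so small elsewhere that the cut removes just this remnant. The resulting shift of the mean makes the next path abandon that population correspondingly earlier, and the process repeats.

### 3.4 Restoring perfect clustering

One iteration of the method of Lloyd (1982) removes these failures.

**Theorem 5.** *After each application of BS\*, reassign every observation of the set being split to the nearer of the two cluster means, sending ties to $C_1$. With this modification, CURBS-I\* is perfect for every $K$ whenever $\min_jn_j\ge n^{2/3}$.*

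## 4 A numerical illustration

Take $10,30,30,120$ observations whose embeddings are, up to similarity,
$$x_1=(0,15),\quad x_2=(1,0),\quad x_3=(11,-1),\quad x_4=(-3,-1).\tag{3}$$
The mean is zero, and population 1 is transferred first. After $a$ members of population 2 have followed, $S=(a,150)$. The increments of $\|S\|^2$ offered by populations 2, 3 and 4 are then
$$2a+1,\qquad 22a-178,\qquad -6a-290 .$$
Hence population 3 takes over at $a=9$. The path is as follows, with population 4 transferred last.

| Observations transferred | $r$ | $S_r$ | $D_r$ |
|---|---|---|---|
| 10 of population 1 | 10 | $(0,150)$ | 2375.0 |
| 9 of population 2 | 19 | $(9,150)$ | 1320.5 |
| 30 of population 3 | 49 | $(339,120)$ | **3556.4** |
| 21 of population 2 | 70 | $(360,120)$ | 3257.1 |

By Lemma 1(c) below, the maximum is among these rows. The cut divides population 2 into 9 and 21 members.

The example locates the gap in Lemma 3(b) of CCD. Their argument pools the untouched populations into one mixture, whereas the greedy step compares the current population with each of them separately. The identity $V^*=R^*$ in their Theorem 1(a) also fails here, since $V^*\approx353.8$ and $R^*=189\cdot141/49\approx543.9$. We do not use that theorem.

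## 5 Epilogue

The unrestricted perfect clustering guarantee ends at three populations, which is also the largest number in the simulations of CCD. Our results are worst-case statements for a fixed kernel, and they do not treat the median bandwidth used in those simulations. It remains open whether the number of oracle clusters can tend to infinity for a single fixed mixture. We have also not determined the growth exponent of the exact version for $K=5,6,7$, or that of CURBS-I\* for an individual $K\ge5$.

## 6 Proofs and technical details

Complete proofs appear in the Supplementary Material following the references.

## Supplementary Material

Extend the greedy path to $S_N=0$. A *run* is a maximal block of consecutive transfers from one population. Population $l$ *interrupts* population $j$ if a run of $l$ immediately follows a run that did not exhaust $j$.

### Proof of Theorem 1

**Lemma 1.** *The following hold on every mixed set.*

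(a) *The first run exhausts a population with maximal $\|v_j\|$. If it has length $m$, then $m\le N_{\max}\le N-m$.*

(b) *If $l$ interrupts $j$, then $\|v_l\|>\|v_j\|$, and some population $i$ that is still available satisfies $\langle v_i-v_j,v_l-v_j\rangle<0$.*

(c) *We have $D_r>0$ for $0<r<N$, and $N_{\max}$ is the end of a run.*

(d) *SCC\* rejects if $m^3\ge N^2$.*

*Proof.* (a) The first choice $v_j$ has maximal norm. For $r\ge1$ and $l\ne j$, we have $\|rv_j+v_l\|<(r+1)\|v_j\|$, so $j$ is exhausted. By (1),
$$D_r\le N\|v_j\|^2\min\left\{\frac r{N-r},\frac{N-r}r\right\},\qquad D_m=\frac{Nm\|v_j\|^2}{N-m}.$$
The bounds on $N_{\max}$ follow.

(b) Put $\delta=v_l-v_j$ and
$$g(S)=\|S+v_l\|^2-\|S+v_j\|^2=2\langle S+v_j,\delta\rangle+\|\delta\|^2.\tag{4}$$
Let $S$ be the sum before the last step of the interrupted run. Then $g(S)\le0\le g(S+v_j)$. Hence $\langle v_j,\delta\rangle\ge0$, and so $\|v_l\|>\|v_j\|$.

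After that step, at least one member of each of $j$ and $l$ remains. Set these two aside, and let $\Sigma$ be the sum of all other remaining centred vectors. Since $S+2v_j=-v_l-\Sigma$,
$$0\le g(S+v_j)=-2\langle\Sigma,\delta\rangle-2\langle v_j,\delta\rangle-\|\delta\|^2 .$$
Thus some remaining $v_i$ satisfies $\langle v_i,\delta\rangle<0\le\langle v_j,\delta\rangle$.

(c) Suppose $S_r=0$ with $0<r<N$. By maximality, every vector available at step $r$ equals $-S_{r-1}$. The vectors left after that step sum to zero, so $S_{r-1}=0$. Descending to $r=1$ shows that the set is pure, a contradiction.

The second assertion follows from the convexity argument of CCD. On a run, $S_r=(1-r/N)p+(r/N)p'$ for vectors $p,p'$ that are not both zero. Therefore
$$ND_r=\frac{N-r}{r}\|p\|^2+2\langle p,p'\rangle+\frac r{N-r}\|p'\|^2\tag{5}$$
is strictly convex in $r$. It increases on the first run, where $p=0$, and decreases on the last, where $p'=0$.

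(d) By (a), $\rho\le N^2/m^2\le m\le D_m/D_1\le V^*$. ∎

**Case 1 ($K\le3$, or condition (2)).** By Lemma 1(a) and (b), an interruption requires an obtuse angle among three populations other than the first. So there is no interruption, and Lemma 1(c) shows that no population is divided. Lemma 1(d) then completes the proof of part (a).

**Case 2 ($K=4$).** It suffices to treat the exact version. If there is no interruption in the first split, Case 1 gives four clusters.

Otherwise, label the populations so that 1 comes first and 3 interrupts 2. Lemma 1(b) gives $\langle v_3-v_2,v_4-v_2\rangle<0$. A triangle has at most one obtuse angle, so population 3 is not interrupted. After it is exhausted, only two populations remain and no interruption is possible.

We claim that population 2 comes next. Use (4) with $j=2$ and $l=4$, and let $S$ be the sum before the last step of the first run of 2. Then $g(S)\le0$. After population 3, the sum is
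$$S'=S+v_2+n_3v_3=-bv_2-n_4v_4$$
for some $b\ge1$. If $\langle v_2,\delta\rangle\le0$, then
$$g(S')=g(S)+2(n_3+1)\langle v_2,\delta\rangle+2n_3\langle v_3-v_2,\delta\rangle<0 .$$
If $\langle v_2,\delta\rangle>0$, then
$$g(S')=-2(b-1+n_4)\langle v_2,\delta\rangle-(2n_4-1)\|\delta\|^2<0 .$$
The order of the runs is thus $1,2,3,2,4$. Every cut between runs leaves at most three populations on each side and divides at most one population. Case 1 now gives at most five clusters. ∎

### Proof of Theorem 2

A *configuration* is a finite set of distinct points $x_j\in\ell^2$ with proportions $p_j>0$. Put $\xi_j=x_j-\sum_ip_ix_i$.

A family of $N$ vectors, divided into groups, is *$\delta$-close* to the configuration if $N\ge1/\delta$, the proportion of each group $j$ is within $\delta$ of $p_j$, and, after a common similarity, every member of group $j$ is within $\delta$ of $x_j$. Members of a group need not coincide. A sequence of families *converges* to the configuration if this holds with $\delta\to0$. A property that holds from some point on along every convergent sequence holds for all $\delta$-close families, for some $\delta>0$.

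Every configuration arises from a fixed mixture. Indeed, suppose that it has dimension $s$, and choose $s+1$ distinct point masses. Since $k$ is characteristic, the embeddings of their mixtures form a nondegenerate $s$-simplex. This simplex contains a similar copy of the configuration, which defines the $P_j$. By the strong law of large numbers in Hilbert space, the oracle datasets converge to the configuration almost surely.

A *schedule* divides $[0,1]$ into consecutive closed intervals and assigns a group to each, so that group $j$ receives total length $p_j$. Define $s(0)=0$ and $s'(t)=\xi_j$ on the intervals of group $j$. Call $\langle s(t),x_j\rangle$ the *score* of $j$, and put $f(t)=\|s(t)\|^2/\{t(1-t)\}$. We use three conditions.

* **(S1)** The first interval uses up the unique group with the largest $\|\xi_j\|$.
* **(S2)** On each later interval, the assigned group has a strictly higher score than every other group not yet used up. The only exception is at a junction where the outgoing group is not used up. There the outgoing and incoming groups have equal scores.
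* **(S3)** Among the junctions, $f$ has a unique maximizer $t_*$, and the outgoing group is used up at $t_*$.

**Lemma 2.** *Assume (S1)–(S3). Along any convergent sequence, the following hold for large $N$.*

(a) *Members of a group are transferred only within $o(N)$ steps of its scheduled intervals, and $S_r/N=s(r/N)+o(1)$ uniformly.*

(b) *The cut occurs exactly when the outgoing group at $t_*$ is exhausted.*

(c) *SCC\* rejects.*

*Proof.* (a) We may assume that the members of group $j$ have centred vectors $\xi_j+o(1)$. Let group 1 be scheduled first. If the first $r\ge0$ transfers came from it, its advantage in $\|S_{r+1}\|^2$ over group $j$ is
$$2r\{\langle\xi_1,\xi_1-\xi_j\rangle+o(1)\}+\|\xi_1\|^2-\|\xi_j\|^2+o(1)>0 .$$
So group 1 is transferred first and entirely.

For members $v,v'$ of groups $j,l$, we have, uniformly in $r$,
$$\|S_r+v\|^2-\|S_r+v'\|^2=2\langle S_r,x_j-x_l\rangle+o(N).\tag{6}$$
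Proceed by induction over the intervals. While $S_r/N=s(r/N)+o(1)$ and the scheduled group leads by a fixed margin, (6) forces its selection, which preserves the approximation. This carries the path either to the exhaustion of that group, or arbitrarily close to a junction $t$ at which a group $l$ replaces an unfinished group $j$.

In the latter case, only $j$ and $l$ can be selected in a small fixed window around $t$. By (S2), $\langle\xi_j,\xi_l-\xi_j\rangle>0$, and $\langle\xi_l,\xi_l-\xi_j\rangle$ is larger still. Hence $\langle S_r,x_l-x_j\rangle$ increases by at least a positive constant at every step in the window, whichever group is selected. It is $o(N)$ at step $\lfloor Nt\rfloor$. After $o(N)$ further steps it exceeds the error in (6), and only $l$ is selected in the rest of the window. This completes the induction.

(b) We have $D_r/N-f(r/N)\to0$ uniformly. Near the endpoints this follows from $D_r=O(\min\{r,N-r\})$. As in (5), $f$ is convex on each interval. So $t_*$ is its unique maximizer, and $f'(t_*-)>0>f'(t_*+)$. On the two sides of the exhaustion step, the increments $D_{r+1}-D_r$ approximate these two derivatives. That step is therefore the maximizer.

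(c) Here $V^*\ge D_{N_{\max}}/D_1\to\infty$, whereas $\rho$ is bounded. ∎

**Case 1 ($K=4$).** Give the points (3) the weights $2,6,6,24$. Schedule the groups $1,2,3,2,4$ with lengths $(2,3,6,3,24)/38$. Scores are affine on each interval, so the following table verifies (S2) and (S3). Condition (S1) is clear.

| $38t$ | $38s(t)$ | $38\times$ scores of $2,3,4$ | $f(t)$ |
|---|---|---|---|
| 2 | $(0,30)$ | $0,\ -30,\ -30$ | $900/72$ |
| 5 | $(3,30)$ | $3,\ 3,\ -39$ | $909/165$ |
| 11 | $(69,24)$ | $69,\ 735,\ -231$ | $5337/297$ |
| 14 | $(72,24)$ | $72$, used up, $-240$ | $5760/336$ |

Thus $t_*=11/38$, and population 2 is halved. The two sides contain three and two populations, each with size of order $n$. Theorem 1(a), applied to each side, gives five clusters.

**Case 2 ($K=5$).** Fix $h\ge18$ and put $\ell=h+4$. Take
$$x_0=0,\quad x_1=(2,-1),\quad x_2=(0,1),\quad x_3=(-1,1),\quad x_4=(-1,-6/h),$$
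with weights
$$w_1=\varepsilon,\quad w_2=2-(\ell-1)\varepsilon,\quad w_3=4,\quad w_4=h .$$
Choose $w_0$ so that the total weight is $W$. The weighted sum of the points is $M=(2\varepsilon-\ell,-\ell\varepsilon)$, which does not depend on $W$.

Schedule the groups $1,0,2,3,4,0$, ending the second interval at $t=1/\ell$. We claim that there is $W_*=W_*(h)$ such that (S1)–(S3) hold whenever $W\ge W_*$ and $0<\varepsilon\le1/W$.

Condition (S1) holds because the mean $M/W$ tends to zero. On the second interval,
$$Ws(t)=\varepsilon x_1-tM=(a,-b),\qquad a=2\varepsilon(1-t)+\ell t,\quad b=\varepsilon(1-\ell t).\tag{7}$$
Here $a>2b\ge0$, and $b=0$ only at $t=1/\ell$. Multiplied by $W$, the scores of groups $0,2,3,4$ are $0,\ -b,\ -a-b,\ -a+6b/h$, as (S2) requires.

As $W\to\infty$, the last four junctions tend to $1/\ell$, and we obtain the following limits, uniformly in $\varepsilon\le1/W$.

| Outgoing group | $Ws(t)$ | $W\times$ scores of $2,3,4$ |
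|---|---|---|
| 0 | $(1,0)$ | $0,\ -1,\ -1$ |
| 2 | $(1,2)$ | $2,\ 1,\ -1-12/h$ |
| 3 | $(-3,6)$ | used up, $9,\ 3-36/h$ |
| 4 | $(1-\ell,0)$ | used up, used up, $\ell-1$ |

Group 0 always has score zero, and its tie with group 2 is exact by (7). This proves (S2).

At the first junction, $W^2f=(5+o(1))\varepsilon W\le6$. At the other four, $W^2f$ tends to $\ell^2/(\ell-1)$ times $1,5,45,(\ell-1)^2$, respectively. So (S3) holds at the last junction, and the claim follows.

By Lemma 2, $C_2$ contains only members of group 0. The set $C_1$ converges to the same configuration with the same $\varepsilon$ and total weight
$$W'=Wt_*=W/\ell+w_2+w_3+w_4>W/\ell.\tag{8}$$
Start with $W=\ell^LW_*$ and $\varepsilon=1/W$. Lemma 2 then applies $L$ times in succession, so CURBS-I\* returns more than $L$ clusters.

For CURBS-II\*, suppose that a stage begins with the mixed set above and $i-1$ pure subsets of population 0. After splitting, there are at least $i$ such pure sets, and hence at least $i-1$ pairs at distance zero. The mixed set has positive distance from each pure set, because $M\ne0$. It is therefore never merged. Induction on the stage proves the assertion for every $J\le L$.

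**Case 3 ($K>5$).** The successive cuts of Case 2 occur for all families that are sufficiently close to its configuration. Replace $x_4$ by $K-4$ nearby distinct points sharing its weight, and regard them as one group. The same conclusions follow. ∎

**Remark 1.** Unequal sizes are not needed for failure. Replace the points (3) by $1,3,3,12$ nearby points, giving 19 populations of equal size. About half of the second group enters $C_1$, so at least one of its three populations is divided.

### Proof of Theorem 3

Consider configurations with a distinguished point $y_0=0$ of proportion $p_0$. For an oracle dataset of size $N$, let $N\Lambda$ be the largest number of members of population 0 in one output cluster. Call a configuration *$\beta$-good* if, for some $\delta>0$, we have $\Lambda\le\beta$ on every $\delta$-close oracle dataset whose groups are its populations. This is an open condition on the configuration.

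Fix $\ell\ge22$ and $\gamma>0$, and put $\beta_g=\max\{2/\ell,(1-1/\ell)^g\}$. We show by induction on $g$ that there is a $\beta_g$-good configuration with $p_0>1-\gamma$. The case $g=0$ is trivial.

Let $Y=\{(y_j,p_j)\}$ be such a configuration for $g$. By shifting its nonzero points slightly along a new axis, we may assume that $\langle y_j,e\rangle<0$ for all $j\ne0$ and some unit vector $e$.

Place the five-point configuration $X$ of the preceding proof in a plane whose first axis is $e$ and whose second axis is orthogonal to $Y$. Take $\varepsilon=1/W$, with $W$ so large that $1/\ell<t_*<2/\ell$; this is possible by (8).

For small $\sigma>0$, form $Y_\sigma$ by replacing $x_0$ with the points $\sigma y_j$. Give $\sigma y_j$ the proportion $(1-t_*)p_j$ for $j\ne0$, and leave the rest of $w_0/W$ at the origin. For large $W$, the origin still has proportion greater than $1-\gamma$.

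Consider any sequence of oracle datasets that are $\sigma^2$-close to $Y_\sigma$, with $\sigma\to0$. If the points $\sigma y_j$ are treated as one group, this sequence converges to $X$. By Lemma 2, before the cut that group is used only during the second interval, up to $o(N)$ steps.

On that interval, (7) shows that $\langle s(t),y_j\rangle$ is negative and bounded away from zero for $j\ne0$. The advantage of the population near $\sigma y_j$ over population 0 is therefore
$$2N\sigma\{\langle s(t),y_j\rangle+o(1)\}<0 .$$
Population 0 is large enough to supply all these transfers, so it alone supplies them.

It follows that $C_2$, rescaled by $1/\sigma$, converges to $Y$. For small $\sigma$,
$$\Lambda\le\max\{t_*+o(1),\,(1-t_*+o(1))\beta_g\}\le\beta_{g+1}.$$
Since the sequence was arbitrary, some $Y_\sigma$ is $\beta_{g+1}$-good. This completes the induction.

Realize a $\beta_g$-good configuration as a fixed mixture. A fraction at least $p_0^2-\beta_g-o(1)$ of all pairs lie in population 0 but in different clusters. Hence the Rand index is at most $2\gamma+\beta_g+o(1)$. Choose $\gamma$ small, $\ell$ large, and then $g$ large. ∎

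### Proof of Theorem 4

**(a)** It suffices to treat the exact version. Consider a mixed set of size $N$ with population counts $m_j$. Let $C_2$ have counts $b_j$ and size $b$. We first show that
$$\sqrt b\le K\sqrt{2N}\sum_{j:m_j>0}\frac{b_j}{m_j}.\tag{9}$$

Between consecutive exhaustions, the norms of successive runs increase strictly, by Lemma 1(b). Each population therefore has at most $K$ runs, and one of them has length at least $m_j/K$. Put $D=\max_rD_r$. By (1), $\|S_r\|\le\sqrt{ND}/2$ for all $r$, so $m_j\|v_j\|\le K\sqrt{ND}$. At the cut,
$$\sqrt{Db(N-b)/N}=\Big\|\sum_jb_jv_j\Big\|\le K\sqrt{ND}\sum_j\frac{b_j}{m_j}.$$
This proves (9) when $b\le N/2$. When $b>N/2$, the sum exceeds $1/2$ and (9) is immediate.

Now follow the successive sets $C_1$ until a pure set is reached, and let $B_1,B_2,\dots$ be the sets removed on the way. For each population, the successive ratios $b_j/m_j$ sum to at most $\sum_{i\le n}1/i\le1+\log n$. Thus
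$$\sum_t\sqrt{|B_t|}\le K^2\sqrt{2n}\,(1+\log n).$$
By Lemma 1(a), each $B_t$ meets at most $K-1$ populations. By induction on $K$, the number of clusters is at most
$$1+C_{K-1}(1+\log n)^{K-5}\sum_t\sqrt{|B_t|}\le C_K\sqrt n\,(1+\log n)^{K-4}.$$
Theorem 1 starts the induction with $C_4=5$.

**(b) and (c).** Define five vectors in $\mathbb R^4$:
$$g_1=(0,-1,0,0),\quad g_2=(1,-1,0,0),\quad g_3=(3,0,0,0),$$
$$g_4=(4,2,10,0),\quad g_5=(-1,0,10,-1).$$
The next table defines vectors $s_0,\dots,s_6$ and lists the inner products that we need.

| Vector | $\langle\cdot,g_2\rangle$ | $\langle\cdot,g_3\rangle$ | $\langle\cdot,g_4\rangle$ | $\langle\cdot,g_5\rangle$ |
|---|---|---|---|---|
| $s_0=(-1,0,0,18)$ | −1 | −3 | −4 | −17 |
| $s_1=s_0+2g_1=(-1,-2,0,18)$ | 1 | −3 | −8 | −17 |
| $s_2=s_1+4g_2=(3,-6,0,18)$ | 9 | 9 | 0 | −21 |
| $s_3=s_2+3g_3=(12,-6,0,18)$ | 18 | 36 | 36 | −30 |
| $s_4=s_3+g_4=(16,-4,10,18)$ | 20 | 48 | 156 | 66 |
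| $s_5=s_4+18g_5=(-2,-4,190,0)$ | 2 | −6 | | 1902 |
| $s_6=s_5+g_2=(-1,-5,190,0)$ | 4 | −3 | | |

Note also that $\langle s_0,s_6\rangle=1$ and $\langle g_1,s_6\rangle=5$.

Fix $q\ge1$. For positive integers $\kappa,\lambda$, put
$$L=\lambda^q,\qquad B=\kappa^3,\qquad A=\kappa\sum_{i=1}^q\lambda^i,\qquad \epsilon_i=\kappa\lambda^{-i}.$$
For an integer $\Delta$, let $\mathcal E(\Delta)$ consist of the following $2q+6$ populations.

| Position | Number of observations |
|---|---|
| $a_0=\kappa s_0-g_1$ | $1$ |
| $a_i=\epsilon_is_0$, $1\le i\le q$ | $\lambda^{2i}$ |
| $g_1$ | $2A-3B+1$ |
| $g_2$ | $5A+3B$ |
| $g_3$ | $3A-B+\Delta$ |
| $g_4$ | $A$ |
| $g_5$ | $18A$ |
| $e_i=-\epsilon_is_6/2$, $1\le i\le q$ | $2\lambda^{2i}$ |

**Lemma 3.** *There is $\kappa_0(q)$ with the following property. Suppose that $\kappa\ge\kappa_0$, $\lambda\ge\kappa^2$, $L\ge B$ and $0\le\Delta\le L$. Then BS\* splits $\mathcal E(\Delta)$ into $\mathcal E(\Delta-b)$ and $b$ copies of $g_3$, where $B\le b\le3B$. If $\lambda=\kappa^2$, then SCC\* rejects $\mathcal E(\Delta)$.*

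*Proof.* All estimates are as $\kappa\to\infty$, uniformly in $\lambda$ and $\Delta$. We have $A\sim\kappa L$ and
$$N=3\sum_{i=1}^q\lambda^{2i}+O(A)\sim3L^2 .$$
Since $s_6-s_0=2g_1+5g_2+3g_3+g_4+18g_5$ and $3(g_2-g_1)=g_3$, the mean $c$ satisfies
$$Nc=\kappa s_0+\Delta g_3,\qquad \|c\|=O(1/L),\qquad \langle c,g_1\rangle=0.\tag{10}$$
After $r$ transfers, put $Z=S_r-c$. This is the sum of the transferred positions minus $(r+1)c$. The next position $x$ maximizes the score $\langle Z,x\rangle+\|x\|^2/2$.

*Step 1: the populations $a_0,\dots,a_q$ are exhausted in this order.* The point $a_0$ is farthest from $c$. While only the $a_i$ have been used, the transferred positions sum to $\alpha s_0-g_1$, where $\alpha\ge\max\{\kappa,r\kappa/L\}$. Hence $Z$ and $S_r$ both equal $\alpha(s_0+o(1))$.

The scores of the available $a_i$ are positive and decrease with $i$. Those of $g_2,\dots,g_5$ are negative, by the table. The score of $g_1$ is exactly $-1/2$, by (10). The score of $e_i$ is $-(1+o(1))\epsilon_i\alpha/2$. This proves the claimed order.

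*Step 2: the next runs are $g_1,g_2,g_3,g_4,g_5,g_2$.* As long as only the $g_i$ are used after Step 1, we have $r=N/3+O(A)$. If $\Sigma$ is the sum of their transferred positions, (10) gives
$$Z=As_0-\frac\Delta3g_3+\Sigma+O(\kappa).\tag{11}$$

After $j\ge0$ copies of $g_1$, its score is $j-1/2$. The scores of $g_2,\dots,g_5$ are at most $j-A+o(A)$. Also $\langle Z,s_6\rangle=A+5j+o(A)$, so each $e_i$ has score at most $-(1+o(1))\kappa^2/2$. Thus $g_1$ is exhausted, and $Z=A(s_1+o(1))$.

For the rest of this step, the $e_i$ have scores $o(A)$. When $Z=A(s+o(1))$, the score of $g_i$ is $A\langle s,g_i\rangle+o(A)$. The table therefore determines every choice along the polygon $s_1,\dots,s_6$, except for the two ties at $s_2$ and $s_3$. We resolve these using (11).

The run of $g_2$ begins at $s_1$. After $j$ copies, the score of $g_3$ minus that of $g_2$ is
$$j-4A-2\Delta+3B+O(\kappa).$$
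So $g_3$ interrupts at $j=4A+2\Delta-3B+O(\kappa)$, leaving $A+o(A)$ copies of $g_2$. At that moment,
$$Z=(\theta,-2\theta,0,18A)+O(\kappa),\qquad \theta=3A+\Delta-3B .$$

After $j$ copies of $g_3$, the score of $g_4$ minus that of $g_3$ is $3(j-\theta)+O(\kappa)$. There are $\theta+2B$ copies of $g_3$ in all. Hence $g_4$ interrupts when
$$b=2B+O(\kappa)$$
copies remain. Lemma 1(b) rules out a switch back at either interruption.

The table now shows that $g_4$ is exhausted along $[s_3,s_4]$, then $g_5$ along $[s_4,s_5]$, and then the rest of $g_2$ along $[s_5,s_6]$. No further copy of $g_3$ is taken.

*Step 3: the final runs are $e_q,\dots,e_1,g_3$.* Suppose that $u$ observations at the $e_i$ remain, with sum $-\alpha s_6$, together with the $b$ copies of $g_3$. Then $\alpha\ge u\kappa/(2L)$, and
$$S_r=\alpha s_6-bg_3+(u+b)c=\alpha s_6-bg_3+o(\alpha+b).\tag{12}$$
The last expression also describes $Z$.

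Since $\langle s_6,g_3\rangle=-3$, the score of $g_3$ is at most $-2(\alpha+b)$, and $\langle Z,s_6\rangle$ is positive of order $\alpha+b$. As $\epsilon_i\le1/\kappa$, the scores of the $e_i$ are $o(\alpha+b)$ and increase with $i$. The claimed order follows.

*Step 4: the cut is at $N-b$.* By Lemma 1(c), it suffices to compare the ends of runs. Write (1) as
$$D_r=\|S_r\|^2\left(\frac1r+\frac1{N-r}\right).$$
At the end of the run of $a_i$, and at the start of the run of $e_i$, we have $\|S_r\|=O(\kappa\lambda^i)$ and $\min\{r,N-r\}\ge\lambda^{2i}$. For $e_i$ this uses $b=O(\kappa\lambda)$. Throughout Step 2, $D_r=O(A^2/N)$. Thus $D_r=O(\kappa^2)$ at all these points. At the only other junction,
$$D_{N-b}=(9+o(1))b\sim18\kappa^3 .$$
This proves the first assertion.

*Step 5: SCC\* rejects when $\lambda=\kappa^2$.* On the last run, $D_r$ decreases strictly to $D_{N-1}=9+o(1)$. We show that all earlier values exceed 300.

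In Step 1, after $j$ copies of $a_i$ with $i\ge1$,
$$\alpha^2\ge(\kappa\lambda^{i-1}+j\epsilon_i)^2\ge\kappa^2\lambda^{2i-2}+2j\ge r .$$
Also $\alpha^2\ge r$ when $r=1$. Hence $D_r\ge\|s_0\|^2-o(1)=325-o(1)$.

In Step 2, the polygon $s_0,\dots,s_6$ avoids the origin. So $D_r$ is at least a positive constant times $\kappa^2$.

In Step 3, (12) gives $\|S_r\|^2\ge(1-o(1))(\alpha^2\|s_6\|^2+9b^2)$. If $j$ copies remain in the run of $e_i$ with $i\ge2$, then
$$\alpha^2\ge(\kappa\lambda^{i-1}+j\epsilon_i/2)^2\ge\kappa^2\lambda^{2i-2}+j\ge N-r ,$$
so $D_r\ge\|s_6\|^2-o(1)$. If $j$ copies remain in the run of $e_1$, then $\alpha=j/(2\kappa)$ and
$$\|S_r\|^2\ge(\alpha+b)^2\ge\kappa^2(j+b)=\kappa^2(N-r),$$
so $D_r\ge\kappa^2$.

Therefore $N_{\min}=N-1$. It follows that $\rho=\{(N-1)/(N-b)\}^2\to1$, whereas $V^*\sim b\to\infty$. Hence SCC\* rejects. ∎

Start from $\mathcal E(L)$, which has at most $4L^2$ observations for large $\kappa$. Lemma 3 applies as long as $\Delta\ge0$, so it produces at least $L/(3B)$ clusters.

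* For (b), take $q=1$, a fixed large $\kappa$, and $\lambda=\lfloor\sqrt n/2\rfloor$. This gives at least $c\sqrt n$ clusters.
* For (c), take $\kappa=\lfloor(n/4)^{1/(4q)}\rfloor$ and $\lambda=\kappa^2$. This gives at least $\kappa^{2q-3}/3\ge c_qn^{1/2-3/(4q)}$ clusters.

It remains to realize the dataset for the kernel $k(x,y)=\exp(-\|x-y\|^2/h^2)$. Identify $\mathbb R^4$ with a subspace of $L^2[0,1]$, and replace each position $x$ by a point mass at $\tau x$. As $\tau\to0$,
$$\tau^{-2}d(\delta_{\tau x},\delta_{\tau y})\to2h^{-2}\|x-y\|^2 .$$
Each value of $d_w^*$ is a fixed linear combination of these squared distances, and there are finitely many subsets. For small $\tau$, every strict Euclidean comparison is therefore preserved. Every execution of BS\* with the kernel is then a Euclidean execution for some choice of ties, and the strict inequalities $V^*>\rho$ of Step 5 persist. The lower bounds follow. ∎

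### Proof of Theorem 5

On a mixed set, the means $c_1,c_2$ returned by BS\* are distinct, by Lemma 1(c). The affine function
$$x\mapsto\|x-c_2\|^2-\|x-c_1\|^2$$
has a positive average on $C_1$ and a negative average on $C_2$. Both sets are therefore nonempty after reassignment. The function is constant on each population, so no population is divided.

By induction, every set encountered is a union of entire populations. By Lemma 1(d), SCC\* rejects each such set that is mixed. The recursion thus ends with exactly the $K$ populations. ∎
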